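# High-dimensional Minimum Risk Estimation under the Leverage Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how accurately the ex-post minimum variance of $p$ assets can be estimated from $n$ high-frequency returns when volatility may react to past price shocks. Log-prices are continuous martingales observed on a regular grid, with spot covariance eigenvalues bounded away from zero and infinity. Without microstructure noise, the minimax relative error is of order $\min(1,\sqrt{p/n})$, and we find its exact constant when the eigenvalue band shrinks slowly. With independent Gaussian noise and $p\le n^{1/2-\epsilon}$, the order is $p^{3/8}n^{-1/4}$. The dependence on $p$ is caused by leverage. In its absence the two rates are $n^{-1/2}$ (for $p\le n^{1-\epsilon}$) and $n^{-1/4}$ (for $p\le n^{1/2-\epsilon}$). For noiseless prices, sparse precision matrices of bounded $\ell_1$ norm and $n^{1+\epsilon}\le p\le e^{o(\sqrt n)}$, we prove that the CLIME-based estimator of Cai, Hu, Li and Zheng is rate optimal under leverage.

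**Key Words:** Minimum risk; High dimension; High frequency; Leverage effect; Minimax rate.

**JEL Codes:** C13, C55, C58, G11

## 1 Introduction

### 1.1 Background

The minimum risk is the yardstick for any estimated minimum variance portfolio (MVP). For $p$ assets with covariance matrix $\Sigma$, it is

$$R_{\min}=\min_{w^\top\mathbf 1=1}w^\top\Sigma w=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.\tag{1.1}$$

For i.i.d. returns, this number is much easier to estimate than $\Sigma$. The plug-in estimator is too optimistic (Basak et al. (2009)), but for Gaussian returns and $p/n\to\rho<1$ a scalar correction restores the rate $n^{-1/2}$ (El Karoui (2010)). Hong et al. (2026) obtain consistency for every finite positive limit of $p/n$. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) obtain parametric rates for general smooth functionals in growing dimension. Fan et al. (2019) study a related functional under sparsity.

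Cai, Hu, Li and Zheng (2020), henceforth CHLZ, bring the problem to high-frequency data. There $\Sigma$ is the integrated covariance matrix, and volatility may depend on the Brownian motion that drives prices. We call any such dependence *leverage*. Their Theorem 3 treats this model with a sparse $\Sigma^{-1}$, and bounds the error for $R_{\min}$ by the error for the whole precision matrix. Their Theorem 4 needs no sparsity and has rate $n^{-1/2}$, but is restricted to i.i.d. Gaussian returns.

In the first of these settings the target is random, and it is produced by the same shocks that produce the sampling error. This raises a question: *does leverage make the minimum risk harder to estimate?*

In fixed dimension, leverage does not affect the rates of realized covariance or pre-averaging (Jacod et al. (2009), Jacod and Protter (2012)). For large sparse volatility matrices, Tao et al. (2013) obtain sharp lower bounds from constant volatility alone. The closest warning that we know of comes from adaptive data analysis. A direction chosen after seeing the sampling error can inflate that error by the square root of the dimension (Dwork et al. (2015); see also Elder (2016)). Adaptive designs have a similar effect on a single regression coefficient (Khamaru et al. (2021), Lin et al. (2023)).

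### 1.2 Main contributions of this paper

We show that leverage changes the optimal rate. The table gives the minimax relative error under the assumptions of Sections 2 and 3. Here $\gamma<1<\nu$ are fixed, and $\rho_n=s_0(\log p/n)^{(1-q)/2}$ is the rate of CHLZ for precision matrices with $\ell_q$-sparsity $s_0$ and bounded $\ell_1$ norm.

| Setting | Without leverage | With leverage |
|---|---|---|
| No noise, $p\le n^\gamma$ | $n^{-1/2}$ | $\sqrt{p/n}$ |
| Gaussian noise, $p\le n^{\gamma/2}$ | $n^{-1/4}$ | $p^{3/8}n^{-1/4}$ |
| No noise, sparse, $n^\nu\le p\le e^{o(\sqrt n)}$, $\rho_n\le1$ | at most $n^{-1/2}+\rho_n^2$ | $\rho_n$ |

The last column is our main contribution. The middle column adapts known debiasing methods and shows that time variation alone is not responsible.

Without noise, the obstruction is a failure of identification. We construct a model with leverage and a model without it whose observed returns have *exactly the same distribution*, while their minimum risks differ by a relative amount of order $\min(1,\sqrt{p/n})$. When the eigenvalue band shrinks slowly, we also show that the uncorrected plug-in estimator is minimax including its constant, which is $4/3$.

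With noise, the usual rule of replacing $n$ by $\sqrt n$ gives the wrong answer. We construct an estimator that gains a factor $p^{1/8}$ over that rule, and prove a matching lower bound.

### 1.3 Organization of the paper

Section 2 sets up the model and treats leverage without sparsity. Section 3 treats sparse precision matrices and the benchmark without leverage. Section 4 concludes. Proofs are collected in the Appendix.

## 2 Estimating the Minimum Risk under Leverage

### 2.1 High-frequency data

The log-price process is

$$X_t=\int_0^t\Theta_s\,dW_s,\qquad t\in[0,1],\tag{2.1}$$

where $W$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $\Theta$ is an adapted càdlàg $p\times p$ matrix process. Put

$$\Sigma_t=\Theta_t\Theta_t^\top,\qquad \Sigma=\int_0^1\Sigma_t\,dt,\qquad\Omega=\Sigma^{-1},$$

and define $R_{\min}$ by (1.1). We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $u=\mathbf 1/\sqrt p$. Throughout, $p,n\to\infty$.

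**Assumption A.** Almost surely, $\|\Sigma_t-I\|\le\eta$ for all $t$, where $\eta\in(0,1)$ is known.

Up to a change of scale, this says that the spot eigenvalues lie in a given compact subinterval of $(0,\infty)$. The constant $\eta$ is fixed except in Theorem 2(ii).

Let $\mathcal L$ be the class of all models (2.1) satisfying Assumption A. Let $\mathcal E\subset\mathcal L$ be the *exogenous* models, in which $\Theta$ is independent of $W$. When $X_{\ell/n}$, $0\le\ell\le n$, are observed, the minimax error over a class $\mathcal C$ is

$$\mathfrak R(\mathcal C)=\inf_{\widehat R}\ \sup_{P\in\mathcal C}\ \mathbb E_P\left|\frac{\widehat R}{R_{\min}}-1\right|.$$

All estimators are truncated to $[(1-\eta)/p,(1+\eta)/p]$. This interval contains $R_{\min}$, so truncation never increases the loss.

### 2.2 The case with no microstructure noise

Our first result shows that the distribution of the observed returns does not determine the minimum risk.

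**Theorem 1.** *There is $c=c(\eta)>0$ such that, for any $p,n\to\infty$, there are models $P_0\in\mathcal E$ and $P_1\in\mathcal L$ and numbers $R_0$ with the following properties.*

*(i) The observations $(X_{\ell/n})_{0\le\ell\le n}$ have the same law under $P_0$ and $P_1$.*

*(ii) $P_0(R_{\min}=R_0)=1$, whereas $P_1\big(R_{\min}/R_0\ge1+c\min(1,\sqrt{p/n})\big)\to1$.*

*If $\sqrt{p/n}$ is replaced by $p/n$ in (ii), then $\Sigma_t$ can be taken constant in $t$ under $P_0$.*

**Remark 1.** Under $P_1$, volatility changes once, at midday. Afternoon betas on the equally weighted portfolio are random, and are tilted towards the realized betas of the morning. Feedback from realized to future betas is also the idea behind the model of Hansen et al. (2014).

**Remark 2.** In the last statement of Theorem 1, the returns under $P_0$ are i.i.d. Gaussian given a covariance matrix drawn at time $0$. If $p/n\to\rho\in(0,1)$, the estimator in Theorem 4 of CHLZ is therefore consistent under $P_0$ and inconsistent under $P_1$. No test based on the observations can separate the two models.

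Let $\Delta X_\ell=X_{\ell/n}-X_{(\ell-1)/n}$ and $\widehat\Sigma_{RCV}=\sum_\ell\Delta X_\ell\Delta X_\ell^\top$. The plug-in estimator is $\min_{w^\top\mathbf 1=1}w^\top\widehat\Sigma_{RCV}w$.

**Theorem 2.** *(i) For fixed $\eta$,*

$$\mathfrak R(\mathcal L)\asymp\min\big(1,\sqrt{p/n}\big).$$

*In particular, uniformly consistent estimation over $\mathcal L$ is possible if and only if $p/n\to0$.*

*(ii) If $\eta\to0$ with $\eta^2p\to\infty$ and $\eta^2n/p\to\infty$, then*

$$\mathfrak R(\mathcal L)=\Big(\frac43+o(1)\Big)\,\eta\sqrt{\frac pn}.$$

*In both cases the plug-in estimator attains the bound.*

**Remark 3.** The constant equals $2\int_0^1\sqrt t\,dt$. By time $t$, the error in the realized covariances with $u^\top X$ has length about $\sqrt{tp/n}$. Least favorable volatility keeps moving in the direction of this error, or in the opposite one, and the data do not reveal which.

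### 2.3 The case with microstructure noise

We now observe $Y_\ell=X_{\ell/n}+\varepsilon_\ell$, $0\le\ell\le n$.

**Assumption B.** The $\varepsilon_\ell$ are i.i.d. $N(0,\Psi)$ and independent of $\mathcal F_1$. The matrix $\Psi$ is unknown, with $\|\Psi\|\le\tau^2$ for a fixed $\tau>0$.

Write $\mathfrak R^\varepsilon(\mathcal C)$ for the corresponding minimax error, with the supremum also taken over $\Psi$.

Fix $\gamma\in(0,1)$, and set $K=\lceil1/(1-\gamma)\rceil$ and $Q=2K+2$. For an integer $m$ and $1\le b<m$, define a window and a weight by

$$I_b=\Big(\frac{b-1}m,\frac{b+1}m\Big),\qquad g_b(t)=\cos\Big(\frac\pi2(mt-b)\Big)1_{I_b}(t).$$

We pre-average separately on the $Q$ subgrids $s=0,\dots,Q-1$:

$$\overline Y_b^s=\sum_{\substack{\ell\equiv s\ (\mathrm{mod}\ Q)\\ [\ell/n,(\ell+Q)/n]\subset I_b}}g_b(\ell/n)\,(Y_{\ell+Q}-Y_\ell).$$

With $\operatorname{sym}(A)=(A+A^\top)/2$, put

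$$S^{(r)}(m)=\sum_{b=1}^{m-1}\operatorname{sym}\big(\overline Y_b^{2r}(\overline Y_b^{2r+1})^\top\big),\qquad r=0,\dots,K.\tag{2.2}$$

Let $J=\lfloor\frac14\log_2p\rfloor$ and $m_j=2^j\lceil\sqrt n\rceil$. The pilot $\widetilde\Sigma$ is $S^{(0)}(m_0)$ with its eigenvalues truncated to $[1-\eta,1+\eta]$, and $\widetilde\Omega=\widetilde\Sigma^{-1}$. For $r\ge1$ put

$$D_0^{(r)}=S^{(r)}(m_0)-\widetilde\Sigma,\qquad D_j^{(r)}=S^{(r)}(m_j)-S^{(r)}(m_{j-1}),\quad1\le j\le J.$$

Finally, define

$$\widehat\psi=u^\top\widetilde\Omega u+\sum_{k=1}^K(-1)^kT_k,\qquad T_k=\sum_{j_1+\dots+j_k\le J}u^\top\widetilde\Omega D_{j_1}^{(1)}\widetilde\Omega\cdots D_{j_k}^{(k)}\widetilde\Omega u.\tag{2.3}$$

We truncate $\widehat\psi$ to $[(1+\eta)^{-1},(1-\eta)^{-1}]$ and estimate $R_{\min}$ by $1/(p\widehat\psi)$.

This construction combines three existing ideas. Pre-averaging is from Jacod et al. (2009). Taylor expansion with conditionally independent base estimators follows Koltchinskii and Li (2023). The restriction on $j_1+\dots+j_k$ is the sparse grid of Smolyak (1963), and a similar truncation appears in Robins et al. (2008).

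**Theorem 3.** *Under Assumptions A and B, $\mathfrak R^\varepsilon(\mathcal L)\gtrsim\min(1,p^{3/8}n^{-1/4})$. If $p\le n^{\gamma/2}$, then*

$$\mathfrak R^\varepsilon(\mathcal L)\asymp p^{3/8}n^{-1/4},$$

*and the estimator based on (2.3) attains this rate.*

**Remark 4.** Here is the intuition for the exponent. With $m$ windows, the sampling error due to the efficient price costs $\sqrt{p/m}$, because volatility can align itself with that error. The noise costs only $m^{3/2}/n$, because volatility cannot react to it. The two balance at $m=p^{1/4}\sqrt n$.

## 3 The Roles of Sparsity and Leverage

### 3.1 Assuming sparsity: optimality of the CLIME-based estimator

Fix $q\in[0,1)$ and $M\ge2$, and let $s_0=s_0(n)\ge8$. As in CHLZ, let $\mathcal U(q,s_0,M)$ consist of the positive definite matrices with

$$\max_i\sum_j|\Omega_{ij}|\le M,\qquad\max_i\sum_j|\Omega_{ij}|^q\le s_0,$$

where $0^0=0$. Let $\mathcal L_s$ and $\mathcal E_s$ be the models in $\mathcal L$ and $\mathcal E$ for which $\Omega\in\mathcal U(q,s_0,M)$ almost surely. The estimator of CHLZ is $1/(\mathbf 1^\top\widehat\Omega\mathbf 1)$. Here $\widehat\Omega$ is the CLIME estimator of Cai et al. (2011), computed from $\widehat\Sigma_{RCV}$ with tuning parameter a large multiple of $\sqrt{\log p/n}$.

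**Assumption C.** $p\ge n^\nu$ for a fixed $\nu>1$, and $\log p=o(\sqrt n)$.

**Theorem 4.** *Under Assumptions A and C, with $\rho_n=s_0(\log p/n)^{(1-q)/2}$,*

$$\mathfrak R(\mathcal L_s)\asymp\min(1,\rho_n),$$

*and the CLIME-based estimator attains this rate.*

The upper bound is due to CHLZ. The lower bound shows that no bias correction can improve its order.

**Remark 5.** With leverage and noiseless prices, the ex-post minimum risk is easier to approach than to measure. Let $w_{\rm opt}$ be the minimizer in (1.1) and $\widehat w=\widehat\Omega\mathbf 1/(\mathbf 1^\top\widehat\Omega\mathbf 1)$. Since $\Sigma w_{\rm opt}$ is proportional to $\mathbf 1$,

$$\frac{\widehat w^\top\Sigma\widehat w}{R_{\min}}-1=\frac{(\widehat w-w_{\rm opt})^\top\Sigma(\widehat w-w_{\rm opt})}{R_{\min}}\le C\|\widehat\Omega-\Omega\|^2$$

once $\|\widehat\Omega-\Omega\|$ is small. If $\rho_n\to0$, the CLIME portfolio is thus within a factor $1+O_P(\rho_n^2)$ of a benchmark that cannot be estimated uniformly to better than order $\rho_n$.

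### 3.2 Without leverage: the benchmark rates

**Theorem 5.** *Suppose Assumption A holds, and fix $\gamma\in(0,1)$.*

*(i) If $p\le n^\gamma$, then $\mathfrak R(\mathcal E)\asymp n^{-1/2}$.*

*(ii) Under Assumption B, if $p\le n^{\gamma/2}$, then $\mathfrak R^\varepsilon(\mathcal E)\asymp n^{-1/4}$.*

*(iii) Under Assumption C, $\mathfrak R(\mathcal E_s)\lesssim n^{-1/2}+\rho_n^2$.*

The classes $\mathcal E$ and $\mathcal L$ allow the same volatility paths. They differ only in whether these paths may depend on $W$.

## 4 Conclusion and Discussions

Leverage changes the minimax rate for the minimum risk in each of the three settings studied here. Without noise, no amount of model checking can remove the loss, since the competing models generate identically distributed observations.

These are worst-case results. Our least favorable models have a number of order $p$ of loadings reacting to past shocks, and leverage acting through a few factors may cost less. We have not determined the noisy rate when $p\ge n^{1/2-o(1)}$, the rate when noise and sparsity are combined, or the exact constant for fixed $\eta$.

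## A Appendix: Proofs

Put $\psi=u^\top\Omega u=1/(pR_{\min})$. For a truncated estimator $\widehat R$ and $\widehat\psi=1/(p\widehat R)$,

$$(1-\eta)|\widehat\psi-\psi|\le|\widehat R/R_{\min}-1|\le(1+\eta)|\widehat\psi-\psi|.\tag{A.1}$$

It therefore suffices to study $\psi$. Constants $c,C$ depend only on the fixed parameters. We write $U=\mathcal O(a)$ if every moment of $|U|/a$ is bounded uniformly in $n$ and in the model. By Hölder's inequality, such bounds can be multiplied.

**Lemma 1.** *Let $x_b,y_b\in\mathbb R^p$ and $A_b\in\mathbb R^{p\times p}$ be adapted to a filtration $(\mathcal H_b)$, for at most $m$ indices $b$. Suppose that $\|A_b\|\le C/m$, that $\mathbb E[x_by_b^\top-A_b\mid\mathcal H_{b-1}]=0$, and that for all $v$,*

$$\mathbb E[e^{v^\top x_b}\mid\mathcal H_{b-1}]\vee\mathbb E[e^{v^\top y_b}\mid\mathcal H_{b-1}]\le e^{C|v|^2/m}.$$

*Then $\Xi=\sum_b(x_by_b^\top-A_b)$ satisfies $P(|v^\top\Xi w|>t)\le2e^{-cm\min(t,t^2)}$ for all unit vectors $v,w$. If $p\le m$, then $\|\Xi\|=\mathcal O(\sqrt{p/m})$.*

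*Proof.* A product of sub-Gaussian variables is sub-exponential. Hence the martingale differences $d_b$ of $v^\top\Xi w$ satisfy $\mathbb E[e^{\lambda d_b}\mid\mathcal H_{b-1}]\le e^{C\lambda^2/m^2}$ for $|\lambda|\le cm$. Iteration and Chernoff's bound give the first claim. A $1/4$-net of the sphere with at most $9^p$ points then gives $P(\|\Xi\|>2y\sqrt{p/m})\le2\cdot81^pe^{-cpy}$ for $y\ge1$. ∎

The sub-Gaussian condition holds for $\int g\,dX$ whenever $g$ is deterministic, bounded and supported on an interval of length $O(1/m)$ after the conditioning time. This follows from the exponential supermartingale and Assumption A.

**Lemma 2.** *Let $D_1,\dots,D_k$ be independent random $p\times p$ matrices. Suppose $\|\mathbb ED_i\|\le\alpha_i$ and $\operatorname{Var}(v^\top D_iw)\le\alpha_i^2/p$ for all unit $v,w$. Then, for unit $x,y$,*

$$\operatorname{Var}(x^\top D_1\cdots D_ky)\le2^kp^{-1}\prod_i\alpha_i^2.$$

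*Proof.* Summing variances over coordinates gives $\mathbb E|D_iw|^2\le2\alpha_i^2|w|^2$. The centered product equals

$$\sum_ix^\top(\mathbb ED_1)\cdots(\mathbb ED_{i-1})(D_i-\mathbb ED_i)D_{i+1}\cdots D_ky.$$

These terms are orthogonal, and the $i$th has second moment at most $2^{k-i}p^{-1}\prod_j\alpha_j^2$. ∎

The next lemma uses the exchangeability of a parameter and a posterior draw, known as the Nishimori identity (see Zdeborová and Krzakala (2016)). We call $[0,1/2)$ the morning and $[1/2,1]$ the afternoon.

**Lemma 3.** *Let $\vartheta$ be drawn at time $0$ from a finite set, and let $A(\vartheta),B(\vartheta)$ be symmetric and within $\eta$ of $I$. Let the morning spot covariance be $A(\vartheta)$, and let $x$ be a function of $(X_t)_{t\le1/2}$. Using independent randomization, draw $\vartheta'$ from the conditional law of $\vartheta$ given $x$. Let the afternoon spot covariance be $B(\vartheta)$ under $P_0$ and $B(\vartheta')$ under $P_1$, with $\Theta_t=\Sigma_t^{1/2}$.*

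*Then $P_0\in\mathcal E$ and $P_1\in\mathcal L$, and $\big(x,(X_t-X_{1/2})_{t\ge1/2}\big)$ has the same law under both.*

*Proof.* Include the randomization in $\mathcal F_0$, so that $\vartheta'$ is $\mathcal F_{1/2}$-measurable. The pairs $(x,\vartheta)$ and $(x,\vartheta')$ have the same law. Both are independent of the afternoon increments of $W$. ∎

When using Lemma 3 we assume that $n=2h$ is even. For odd $n$, we use the construction for $2n$ and discard every other observation.

### A.1 Proof of Theorem 1

Use an orthonormal basis with first vector $u$, and let $d=p-1$. For $\beta\in\mathbb R^d$ put

$$\mathsf C(\beta)=\begin{pmatrix}1&\beta^\top\\ \beta&I+\beta\beta^\top\end{pmatrix},\qquad\|\mathsf C(\beta)-I\|\le|\beta|+|\beta|^2.$$

Let $m\to\infty$, let $\alpha_1=\frac12\min(\eta,\sqrt{d/m})$, and let $\alpha_2\in[\alpha_1,\eta/2]$. Apply Lemma 3 with $\vartheta=\theta$ uniform on $\{\pm1\}^d$ and

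$$A(\theta)=\mathsf C(\alpha_1\theta/\sqrt d),\qquad B(\theta)=\mathsf C(\alpha_2\theta/\sqrt d).$$

For $x$, take any $m$ statistics $x_k$ of the morning path that are i.i.d. $N(0,A(\theta))$ given $\theta$.

Let $\varrho=\theta^\top\theta'/d$ under $P_1$, and $\varrho=1$ under $P_0$. For $\Sigma=(\mathsf C(a)+\mathsf C(b))/2$, the Schur complement of the first entry is $I+(a-b)(a-b)^\top/4$. Block inversion and the Sherman–Morrison formula give

$$\psi=1+\frac{|a+b|^2}4-\frac{(|a|^2-|b|^2)^2/16}{1+|a-b|^2/4}.$$

Here $|a|=\alpha_1$, $|b|=\alpha_2$ and $a^\top b=\alpha_1\alpha_2\varrho$. The derivative of $\psi$ in $a^\top b$ is at least $1/4$, and $\psi\le5/4$. Thus $\psi$ equals a constant $\psi_0$ under $P_0$, while $\psi_0-\psi\ge\alpha_1\alpha_2(1-\varrho)/4$ under $P_1$.

Write $x_k=(f_k,x_k^1,\dots,x_k^d)$ and $\sigma=\alpha_1/\sqrt d$. Given $\theta$ and $f=(f_k)$, the $x_k^i$ are independent $N(\sigma\theta_if_k,1)$. The posterior of $\theta$ is therefore a product measure with means $\tanh(\sigma\sum_kf_kx_k^i)$. Given $f$, the products $\theta_i\theta_i'$ are i.i.d. with mean

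$$\mathbb E\Big[\tanh^2\Big(\sigma\sum_kf_kx_k^i\Big)\Bigm| f\Big]\le\sigma^2|f|^2+\sigma^4|f|^4\le\frac5{16}+o_P(1),$$

because $m\sigma^2\le1/4$. Hence $P_1(\varrho\le1/2)\to1$, and

$$P_1\big(\psi\le\psi_0-\alpha_1\alpha_2/8\big)\to1.\tag{A.2}$$

Now take $m=h$, and let the $x_k$ be the morning returns multiplied by $\sqrt n$. Lemma 3 gives (i). Taking $\alpha_2=\eta/2$ in (A.2) gives (ii). Taking $\alpha_2=\alpha_1$ gives the last statement. ∎

### A.2 Proof of Theorem 2

*Part (i).* Suppose (A.2) holds and the two laws of the observations are at total variation distance at most $1/2$. Put $\Delta=\alpha_1\alpha_2/8$. Every estimator satisfies

$$P_0(\widehat\psi\le\psi_0-\Delta/2)+P_1(\widehat\psi>\psi_0-\Delta/2)\ge1/2.$$

Consequently,

$$\mathbb E_0|\widehat\psi-\psi|+\mathbb E_1|\widehat\psi-\psi|\ge(1/4-o(1))\Delta.\tag{A.3}$$

The models of Theorem 1 now give the lower bound.

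For the upper bound we may assume $p\le n$, since the loss is bounded. Write

$$\Xi=\widehat\Sigma_{RCV}-\Sigma=\sum_\ell\xi_\ell,\qquad\xi_\ell=\Delta X_\ell\Delta X_\ell^\top-\int_{(\ell-1)/n}^{\ell/n}\Sigma_t\,dt.$$

Lemma 1 gives $\|\Xi\|=\mathcal O(\delta)$, where $\delta=\sqrt{p/n}$. With $v=\Omega u$, the plug-in estimator satisfies

$$|\widehat\psi-\psi|\le|v^\top\Xi v|+C\|\Xi\|^2.\tag{A.4}$$

This follows by expanding the inverse if $\|\Xi\|\le(1-\eta)/2$, and from truncation otherwise. Part (i) follows.

*Part (ii), upper bound.* The assumptions give $\delta=o(\eta)$ and $n^{-1/2}=o(\eta\delta)$. Put $e_t=(\Sigma_t-I)u$, so $|e_t|\le\eta$ and $v=u-\int_0^1e_t\,dt+O(\eta^2)$. Then

$$v^\top\Xi v=u^\top\Xi u-2\int_0^1e_t^\top\Xi u\,dt+O(\eta^2\|\Xi\|).$$

The first and last terms are $o(\eta\delta)$ in $L^1$, by Lemma 1.

On the $\ell$th interval put $U_s=X_s-X_{(\ell-1)/n}$. Itô's formula gives $\xi_\ell u=\int\big((u^\top U_s)I+U_su^\top\big)dX_s$. Therefore

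$$\mathbb E|\xi_\ell u|^2\le(1+\eta)\int\mathbb E\big[(p+2)(u^\top U_s)^2+|U_s|^2\big]ds\le\frac{(1+\eta)^2(p+1)}{n^2}.$$

Split the sum $e_t^\top\Xi u$ at $\ell=\lceil nt\rceil$. We bound the first part by Cauchy–Schwarz and orthogonality of the $\xi_\ell u$. Since $e_t$ is $\mathcal F_t$-measurable, the later terms are martingale differences with variances at most $C\eta^2/n^2$. Hence

$$\mathbb E|e_t^\top\Xi u|\le\eta(1+\eta)\frac{\sqrt{(p+1)\lceil nt\rceil}}n+\frac{C\eta}{\sqrt n}.$$

Integrating over $t$ and using (A.4) gives $\mathbb E|\widehat\psi-\psi|\le(4/3+o(1))\eta\delta$.

*Part (ii), lower bound.* Use the basis of Section A.1. Fix an integer $L$ and $\epsilon\in(0,1)$, and put $\eta'=(1-\epsilon)\eta$. Form $L$ consecutive periods of $h=\lfloor n/L\rfloor$ returns, and set $\Theta_t=I$ on the remaining time. In period $l$, take

$$\Theta_t=\begin{pmatrix}1&0\\ a_l+b_l&I\end{pmatrix},\qquad\Sigma_t=\mathsf C(a_l+b_l).$$

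The $a_l$ are i.i.d. $N(0,\sigma^2I_d)$, drawn at time $0$, with $\sigma^2d=\eta\delta$. The $b_l$ are defined below.

Let $(f_{lk},z_{lk})$, $1\le k\le h$, be the standardized Brownian increments in period $l$, and put $\zeta_{lk}=a_lf_{lk}+z_{lk}$. The returns multiplied by $\sqrt n$ are $(f_{lk},\zeta_{lk}+b_lf_{lk})$. Define

$$\widehat a_l=\mathbb E[a_l\mid(f_{lk},\zeta_{lk})_{k\le h}],\qquad r_l=a_l-\widehat a_l.$$

Given all of $(f,\zeta)$, the $r_l$ are independent $N(0,\nu_lI_d)$. Since $\sigma^{-2}=o(n)$,

$$\nu_l=\Big(\sigma^{-2}+\sum_kf_{lk}^2\Big)^{-1}=(1+o_P(1))L/n.$$

Define two adapted models $P_\pm$ by $b_1=0$ and

$$b_l=\pm\eta'\,\frac{r_1+\dots+r_{l-1}}{|r_1+\dots+r_{l-1}|},\qquad l\ge2.$$

If Assumption A would fail in some period, set $\Theta_t=I$ from the start of that period onwards. Then $P_\pm\in\mathcal L$. Since $\max_l|a_l|=o_P(\eta)$, this modification occurs with probability tending to zero.

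The triples $(f,\zeta,r)$ and $(f,\zeta,-r)$ have the same law. Couple the models by generating $P_+$ from the first and $P_-$ from the second, with common increments on the remaining time. With probability tending to one, they then have the same $b_l$ and the same observed returns. Their spot covariances in period $l$ are $\mathsf C(\widehat a_l+b_l\pm r_l)$.

Put $\bar b=(h/n)\sum_lb_l$ and $\bar r=(h/n)\sum_lr_l$. The integrated covariances satisfy $v_\pm:=\Sigma_\pm^{-1}u=(1,-\bar b)+o_P(\eta)$. The matrix $\Sigma_+-\Sigma_-$ has first entry $0$, off-diagonal block $2\bar r=O_P(\delta)$, and lower diagonal block $O_P(\eta\delta)$. Therefore

$$\psi_+-\psi_-=-v_+^\top(\Sigma_+-\Sigma_-)v_-=4\bar b^\top\bar r+o_P(\eta\delta).$$

By the conditional law of the $r_j$,

$$b_l^\top\sum_jr_j=\eta'\Big|\sum_{j<l}r_j\Big|+O_P(\eta n^{-1/2})=\eta'\delta\sqrt{(l-1)L}+o_P(\eta\delta).$$

It follows that

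$$\frac{\psi_+-\psi_-}{\eta\delta}\ \to_P\ \frac{4(1-\epsilon)}L\sum_{l=1}^L\sqrt{\frac{l-1}L}.$$

When the observations agree, the two errors of any estimator add up to at least $|\psi_+-\psi_-|$. The larger expected error, divided by $\eta\delta$, is thus asymptotically at least half of this limit. Letting $L\to\infty$ and $\epsilon\to0$ gives $4/3$, and (A.1) completes the proof. ∎

### A.3 Proof of Theorem 3

*Lower bound.* Take $\Psi=\tau^2I$ and $n=2h$, and reveal $X_{1/2}$ to the statistician. Use the construction of Section A.1 with $\alpha_2=\eta/2$. It remains to choose $m$ and $x$.

Given $\theta$, the bridge $X_{\ell/n}-(\ell/h)X_{1/2}$, $0<\ell<h$, is independent of $X_{1/2}$. Its covariance is $n^{-1}(\ell\wedge\ell'-\ell\ell'/h)A(\theta)$. The matrix $(\ell\wedge\ell'-\ell\ell'/h)$ is the inverse of the second-difference matrix, whose eigenvalues are $4\sin^2(\pi k/n)$, $0<k<h$.

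Diagonalize this matrix and rescale. Apart from pure noise at the two endpoints, the morning data become

$$y_k=x_k+s_kz_k,\qquad s_k^2=4n\tau^2\sin^2(\pi k/n)\ge16\tau^2k^2/n,\qquad0\le k<h.$$

Here $x_0=\sqrt2X_{1/2}$, and the $x_k$ are functions of the morning path that are i.i.d. $N(0,A(\theta))$ given $\theta$. The $z_k$ are independent standard Gaussian vectors.

Choose $m=\min(h,\lceil C_1p^{1/4}\sqrt n\rceil)$ and $x=(x_0,\dots,x_{m-1})$. The volatility does not depend on the noise, so Assumption B holds.

The eigenvalues of $A(\theta)-I$ are at least $-1/2$, and their squares sum to at most $3\alpha_1^2$. Also $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$. Hence, for $C_1$ large,

$$\sum_{m\le k<h}\mathrm{KL}\Big(N\big(0,A(\theta)+s_k^2I\big)\,\Big\|\,N\big(0,(1+s_k^2)I\big)\Big)\le\sum_{m\le k<h}\frac{2\alpha_1^2}{s_k^4}\le\frac18.$$

Indeed, the sum is empty if $m=h$, and is at most $Cpn^2/m^4$ otherwise.

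Given $\theta$, the vectors $(y_k)_{k\ge m}$ are independent of $(y_k)_{k<m}$, of $\theta'$, and of $(Y_\ell-X_{1/2})_{\ell\ge h}$, jointly. Replace them by independent $N(0,(1+s_k^2)I)$ vectors. By Pinsker's inequality, this changes the law of the data in each model by at most $1/4$ in total variation. After the replacement the two laws agree, by Lemma 3. Thus (A.3) applies, and

$$\mathfrak R^\varepsilon(\mathcal L)\gtrsim\min(1,\sqrt{p/m})\gtrsim\min(1,p^{3/8}n^{-1/4}).$$

*Upper bound.* Put $\delta=p^{1/2}n^{-1/4}$, and consider $m=m_j$ with $j\le J$. We can write

$$\overline Y_b^s=\overline X_b^s+\overline\varepsilon_b^s,\qquad\overline X_b^s=\int g_b^s\,dX,$$

where $g_b^s$ is a step function supported in $I_b$ with $|g_b^s-g_b|\le Cm/n$. By summation by parts, $\overline\varepsilon_b^s$ combines $O(n/m)$ noise vectors from $I_b$ with coefficients $O(m/n)$. Its covariance therefore has norm at most $Cm/n$.

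We have $\sum_bg_b^2=1$ on $[1/m,1-1/m]$. Since $m^3\le Cpn^2$, it follows that for all $s,s'$,

$$\Big\|\sum_b\int g_b^sg_b^{s'}\Sigma_t\,dt-\Sigma\Big\|\le C\Big(\frac1m+\frac mn\Big)\le C\sqrt{\frac pm}.\tag{A.5}$$

Windows of the same parity are disjoint. Applying Lemma 1 to each parity gives

$$\Big\|\sum_b\overline X_b^s(\overline X_b^{s'})^\top-\Sigma\Big\|=\mathcal O(\delta2^{-j/2}).\tag{A.6}$$

For $m=m_0$ we have $m/n\le C/m$, and distinct subgrids have independent noise. So Lemma 1 also applies to $(\overline Y_b^0,\overline Y_b^1)$, with past noise added to the filtration. By Weyl's inequality, truncating eigenvalues at most doubles the error. Thus $E:=\Sigma-\widetilde\Sigma$ satisfies $\|E\|=\mathcal O(\delta)$.

Iterating $\Omega=\widetilde\Omega-\Omega E\widetilde\Omega$ gives

$$\psi=\sum_{k=0}^K(-1)^k\psi_k+O(\|E\|^{K+1}),\qquad\psi_k=u^\top\widetilde\Omega(E\widetilde\Omega)^ku.\tag{A.7}$$

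By the choice of $K$, the remainder is $\mathcal O(n^{-1/4})$.

Let $\mathcal G$ be generated by $\mathcal F_1$ and the noise on subgrids $0$ and $1$. Both $\Sigma$ and $\widetilde\Omega$ are $\mathcal G$-measurable. Given $\mathcal G$, the families $(D_j^{(r)})_j$, $1\le r\le K$, are independent.

We first bound the conditional bias. Put $\overline D_j^{(r)}=\mathbb E[D_j^{(r)}\mid\mathcal G]$ for $j\le J$, and $\overline D_{J+1}^{(r)}=\Sigma-\mathbb E[S^{(r)}(m_J)\mid\mathcal G]$. Taking the conditional mean in (2.2) replaces $\overline Y$ by $\overline X$. Hence (A.6) gives

$$E=\sum_{j=0}^{J+1}\overline D_j^{(r)},\qquad\|\overline D_j^{(r)}\|=\mathcal O(\delta2^{-j/2}).$$

Insert the $r$th of these decompositions for the $r$th factor $E$ in $\psi_k$. The terms with $j_1+\dots+j_k\le J$ sum to $\mathbb E[T_k\mid\mathcal G]$. Therefore

$$\mathbb E\big|\psi_k-\mathbb E[T_k\mid\mathcal G]\big|\le C\delta^k\sum_{i>J}(i+1)^{k-1}2^{-i/2}\le C\delta^k(J+1)^{k-1}2^{-J/2}.\tag{A.8}$$

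We next bound the conditional variance. Given $\mathcal G$, summands of (2.2) with the same parity are independent. Consider $v^\top S^{(r)}(m)w$ for unit $v,w$. The products of price and noise contribute at most

$$C\,\frac mn\max_s\Big\|\sum_b\overline X_b^s(\overline X_b^s)^\top\Big\|$$

to its conditional variance. The products of two noise terms contribute at most $Cm^3/n^2$. Use (A.6) and $m_j/n\le m_j^3/n^2\le C8^j\delta^2/p$. Conditionally on $\mathcal G$, Lemma 2 then applies to the matrices $D_{j_i}^{(i)}\widetilde\Omega$ with $\mathcal G$-measurable $\alpha_i=\mathcal O(\delta2^{3j_i/2})$. Summing standard deviations gives

$$\mathbb E\big|T_k-\mathbb E[T_k\mid\mathcal G]\big|\le C\delta^k(J+1)^{k-1}p^{-1/2}2^{3J/2}.\tag{A.9}$$

Since $2^J\asymp p^{1/4}$ and $\delta(J+1)\to0$, both (A.8) and (A.9) are at most $C\delta p^{-1/8}=Cp^{3/8}n^{-1/4}$. Together with (A.7), this proves the theorem. ∎

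### A.4 Proof of Theorem 4

*Upper bound.* We use Theorem 6 of Cai et al. (2011). It states that if $\Omega\in\mathcal U(q,s_0,M)$ and the tuning parameter satisfies $\lambda\ge M\max_{ij}|\widehat\Sigma_{ij}-\Sigma_{ij}|$, then

$$\|\widehat\Omega-\Omega\|\le Cs_0(M\lambda)^{1-q}.\tag{A.10}$$

By Lemma 1 and a union bound, the condition holds with probability at least $1-1/p$ when $\lambda$ is a large multiple of $\sqrt{\log p/n}$. The loss is bounded and $1/p\le\rho_n$, so the upper bound follows.

*Lower bound.* The bounded-degree prior and the row-by-row comparison below follow Cai et al. (2016). Put

$$d=\lfloor p/3\rfloor,\qquad\alpha=\frac\eta4,\qquad\mu=c_1\sqrt{\frac{\log p}n},\qquad k=\Big\lfloor\min\Big(\frac{s_0}{8\mu^q},\frac\eta{16\mu}\Big)\Big\rfloor,$$

where $c_1>0$ is chosen below. For large $n$ we have $1\le k\le\sqrt n$ and $k\mu\asymp\min(1,\rho_n)$.

*Step 1: the models.* Let $\theta$ be uniform on $\{\pm1\}^d$. Independently, let $(S_1,\dots,S_d)$ be uniform over the families of $k$-subsets of $\{1,\dots,d\}$ in which each element occurs at most $2k$ times. Let $\Gamma$ have entries $\Gamma_{ij}=\mu\theta_i1\{j\in S_i\}$.

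Use three groups of $d$ assets. Any remaining assets are independent standard Brownian motions. With $D=\alpha\operatorname{diag}(\theta)$, put

$$G=\begin{pmatrix}0&\Gamma^\top&0\\ \Gamma&0&0\\0&0&0\end{pmatrix},\qquad F(\theta)=\begin{pmatrix}0&0&0\\0&\alpha^2I&D\\0&D&0\end{pmatrix}.$$

Apply Lemma 3 with $\vartheta=\Gamma$, with $x$ the morning returns multiplied by $\sqrt n$, and with

$$A=2(I-G)^{-1}-I,\qquad B=I+2F(\theta).$$

Both matrices are within $\eta$ of $I$, because $\|G\|\le2k\mu\le\eta/8$ and $\|F\|\le\alpha+\alpha^2$.

Let $\theta'$ be the afternoon signs, so that $\theta'=\theta$ under $P_0$. Put $D'=\alpha\operatorname{diag}(\theta')$. Then $\Sigma=(I-G)^{-1}+F(\theta')$. This is the covariance of $(Z_1,\ \Gamma Z_1+Z_2+D'Z_3,\ Z_3)$, where the $Z_i$ are independent Gaussian vectors with covariances $(I-\Gamma^\top\Gamma)^{-1}$, $I$ and $I$. Reading off their joint density gives

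$$\Omega=\begin{pmatrix}I&-\Gamma^\top&\Gamma^\top D'\\-\Gamma&I&-D'\\ D'\Gamma&-D'&(1+\alpha^2)I\end{pmatrix}.$$

Every row satisfies $\sum_j|\Omega_{ij}|^q\le4k\mu^q+3\le s_0$ and $\sum_j|\Omega_{ij}|\le4k\mu+1+\alpha+\alpha^2\le2$. Thus both models belong to $\mathcal L_s$.

The observations have the same law in the two models, so $\mathbb E_0\widehat\psi=\mathbb E_1\widehat\psi$. Summing the entries of $\Omega$ yields

$$\mathbb E_0|\widehat\psi-\psi|+\mathbb E_1|\widehat\psi-\psi|\ge\mathbb E_0\psi-\mathbb E_1\psi=\frac{2\alpha k\mu}p\sum_{i=1}^d(1-\mathbb E_1\theta_i\theta_i').\tag{A.11}$$

It remains to show that $\mathbb E_1\theta_i\theta_i'\to0$ uniformly in $i$.

*Step 2: reduction to one row.* Condition on the other rows $\Gamma_{-i}$. Then $S_i$ is a uniform $k$-subset of the set $V$ of columns used fewer than $2k$ times, and $|V|\ge d/2$. Let $Q_\pm$ be the conditional laws of $x$ given $\theta_i=\pm1$. By Jensen's inequality,

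$$\mathbb E_1\theta_i\theta_i'=\mathbb E\big[\mathbb E(\theta_i\mid x)^2\big]\le\mathbb E\big|\mathbb E(\theta_i\mid x,\Gamma_{-i})\big|=\mathbb E\,\mathrm{TV}(Q_+,Q_-).\tag{A.12}$$

We show that $Q_+$ and $Q_-$ are close to a common law, uniformly in $\Gamma_{-i}$.

Let $\Gamma_0,G_0,A_0$ be obtained by setting row $i$ of $\Gamma$ to zero. Put $N_0=(I-G_0)^{-1}$ and $H=(I-\Gamma_0^\top\Gamma_0)^{-1}$. The Neumann series gives

$$\max_j\sum_{j'}|H_{jj'}|\le2,\qquad0\le H_{jj}-1\le4k\mu^2.$$

Let $e$ be the $i$th coordinate vector of the second group. View row $i$ of $\Gamma$ as a vector $g$ in the first group. Then $G=G_0+eg^\top+ge^\top$ and $G_0e=0$. Block inversion gives

$$A=A_0-2ee^\top+\frac2{1-t}(e+N_0g)(e+N_0g)^\top,\qquad t=g^\top Hg.\tag{A.13}$$

Put $t_0=k\mu^2$, and call $S_i$ *good* if $|t-t_0|\le\mu^2$. We have

$$\frac{|t-t_0|}{\mu^2}\le4k^2\mu^2+\sum_{j\ne j'\in S_i}|H_{jj'}|.$$

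The first term is at most $1/64$. The second has mean at most $4k^2/d\to0$. So $S_i$ is good with probability tending to one, and conditioning on this changes $Q_\pm$ by $o(1)$ in total variation.

*Step 3: the second moment.* Let $A_*=A_0+2t_0(1-t_0)^{-1}ee^\top$ and $Q_*=N(0,A_*)^{\otimes h}$. Fix the sign $\theta_i$. Take two good supports, with rows $g_1,g_2$ and covariances $A_1,A_2$. By (A.13),

$$E_a:=A_*^{-1/2}(A_a-A_*)A_*^{-1/2}=U_aC_aU_a^\top,\qquad U_a=\big(e,\ A_0^{-1/2}N_0g_a\big),\quad a=1,2.$$

Here $C_a$ is a $2\times2$ matrix with bounded entries and first entry $O(\mu^2)$. Since $|g_a|^2=k\mu^2\to0$, we have $\|E_a\|\to0$. Moreover, $N_0A_0^{-1}N_0=(I-G_0^2)^{-1}$, so

$$U_1^\top U_2=Z:=\operatorname{diag}(1,z),\qquad z=g_1^\top Hg_2\to0.$$

The determinant $\det(I-E_1E_2)=\det(I_2-C_1ZC_2Z)$ is a quadratic polynomial in $z$. Its coefficients are bounded, and its constant term is $1+O(\mu^4)$. Gaussian integration shows that the likelihood ratios $L_a=dN(0,A_a)^{\otimes h}/dQ_*$ satisfy

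$$\mathbb E_{Q_*}L_1L_2=\det(I-E_1E_2)^{-h/2}\le\exp\big(C_2n(\mu^4+|z|)\big),$$

where $C_2$ does not depend on $c_1$. By Assumption C, $n\mu^4\to0$.

Now let the supports $S,S'$ be independent uniform $k$-subsets of $V$. Then $|z|\le\mu^2\sum_{j\in S}w_j$, where $w_j=\sum_{j'\in S'}|H_{jj'}|$ satisfies $0\le w_j\le2$ and $\sum_jw_j\le2k$. Exponential moments under sampling without replacement are bounded by those under sampling with replacement (Hoeffding (1963), Theorem 4). With $\lambda=C_2n\mu^2$, convexity therefore gives

$$\mathbb Ee^{C_2n|z|}\le\Big(1+\frac k{|V|}e^{2\lambda}\Big)^k\le\exp\Big(\frac{2k^2p^{2C_2c_1^2}}d\Big).$$

Since $k^2\le p^{1/\nu}$, this tends to one if $2C_2c_1^2<1-1/\nu$. Conditioning on good supports multiplies the bound by $1+o(1)$.

The $\chi^2$-divergence of each conditioned mixture from $Q_*$ thus tends to zero. Hence $\mathrm{TV}(Q_+,Q_-)\to0$. By (A.11) and (A.12), $\mathfrak R(\mathcal L_s)\gtrsim k\mu\asymp\min(1,\rho_n)$. ∎

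### A.5 Proof of Theorem 5

*Lower bounds.* Take $\Sigma_t=I+auu^\top$ with $|a|\le\eta$, so that $R_{\min}=(1+a)/p$. In (ii), take $\Psi=\tau^2I$. Only the coordinate along $u$ is informative. This univariate model is locally asymptotically normal at rate $n^{-1/2}$ without noise, and at rate $n^{-1/4}$ with noise (Gloter and Jacod (2001)). The lower bounds follow.

*Upper bounds.* Without noise, put $N=n$ and $Z_b=\Delta X_b\Delta X_b^\top$. With noise, put $N=m_0$ and let $Z_b$ be the $b$th summand of $S^{(0)}(m_0)$. In both cases $1\le b<N$.

Given $\Theta$, the matrix $Z_b$ depends only on Brownian increments and noise in $((b-1)/N,(b+1)/N)$. Its conditional mean $A_b$ satisfies $\|A_b\|\le C/N$ and $\|\sum_bA_b-\Sigma\|\le C/N$. In the noisy case, the last bound is the first inequality in (A.5).

Draw independent labels $\iota_1,\dots,\iota_N$, uniform on $\{0,\dots,K\}$, and put

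$$\omega_b^r=(K+1)^21\{\iota_b=\iota_{b+1}=r\},\qquad S^{(r)}=\sum_b\omega_b^rZ_b,\qquad B_r=\sum_b\omega_b^rA_b-\Sigma.$$

Given $\Theta$ and the labels, the $S^{(r)}$ are independent with means $\Sigma+B_r$. Lemma 1 applies conditionally to each parity of $b$. In particular, the conditional variance of $v^\top S^{(r)}w$ is at most $C/N$ for unit $v,w$.

The weights $\omega_b^r$ have mean one and are independent within each parity. The matrix Hoeffding inequality (Tropp (2012), Theorem 1.3) gives, for independent centered symmetric matrices $V_b$ with $\|V_b\|\le a_b$,

$$P\Big(\Big\|\sum_bV_b\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{8\sum_ba_b^2}\Big).$$

Applying this inequality and its scalar version conditionally on $\Theta$ gives

$$\|B_r\|=\mathcal O\big(\sqrt{\log p/N}\big),\qquad u^\top\Omega B_r\Omega u=\mathcal O(N^{-1/2}).\tag{A.14}$$

For (i) and (ii), use (2.3) with $J=0$ and these $S^{(r)}$. Put $\delta=\sqrt{p/N}\le N^{-(1-\gamma)/2}$. Then $\|E\|=\mathcal O(\delta)$, and the remainder in (A.7) is $\mathcal O(N^{-1/2})$.

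Condition on $\Theta$, the labels and $S^{(0)}$. By Lemma 2, $T_k$ has conditional standard deviation $\mathcal O(\delta^kp^{-1/2})=\mathcal O(N^{-1/2})$. Its conditional mean is $\psi_k$ with the $r$th factor $E$ replaced by $E+B_r$. For $k\ge2$ the bias is therefore $\mathcal O(\delta\sqrt{\log p/N})=\mathcal O(N^{-1/2})$. For $k=1$ it is

$$u^\top\widetilde\Omega B_1\widetilde\Omega u=u^\top\Omega B_1\Omega u+O(\|E\|\,\|B_1\|),\tag{A.15}$$

which is $\mathcal O(N^{-1/2})$ by (A.14). This proves (i) and (ii).

For (iii), take $K=1$ and $J=0$. Let $\widetilde\Omega$ be the CLIME estimator computed from $S^{(0)}$, with eigenvalues truncated to $[(1+\eta)^{-1},(1-\eta)^{-1}]$, and put $\widetilde\Sigma=\widetilde\Omega^{-1}$. By Lemma 1 and the matrix Hoeffding inequality, all entries of $S^{(0)}-\Sigma$ are at most $C\sqrt{\log p/n}$ in absolute value with probability at least $1-1/p$. Hence (A.10) gives $\mathbb E\|E\|^2\le C\rho_n^2$, which bounds the remainder in (A.7).

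The conditional variance of $T_1$ is at most $C/n$. Since $\sqrt{\log p/n}\le\rho_n$, (A.14) and (A.15) bound its bias in $L^1$ by $C(n^{-1/2}+\rho_n^2)$. This proves (iii).

Finally, the loss is convex in $\widehat R$, so averaging over the labels removes the randomization without increasing the risk. ∎
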